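# On the forecast horizon of shadow prices for logarithmic utility with transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without frictions, an investor with logarithmic utility is myopic. Under proportional transaction costs she remains myopic relative to a shadow price process, but this process itself depends on the future of the market. We ask how much of the future it needs.

For optimal consumption in the Black–Scholes model with $0<\mu<\sigma^2$, we construct an almost surely finite forecast horizon. If the model is valid until this horizon, then every optimal policy coincides *exactly* with that of Davis and Norman up to a prescribed time, whatever the market does afterwards. The horizon is found by continuing the solution of Kallsen and Muhle-Karbe's free boundary problem beyond its free boundaries. For small costs and an initial portfolio inside the no-trade region, the horizon for the initial decision is minimal. The method extends to non-Markovian Itô models satisfying local boundedness and nondegeneracy conditions. For a small spread $\lambda$, it locates the trading boundaries of any exact optimizer pathwise up to $O(\lambda^{2/3})$, and its logarithmic shadow price up to $O(\lambda^{4/3})$.

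## 1. Introduction

Optimal investment requires a model for future prices, and such models become less reliable the further ahead they reach. In frictionless markets, logarithmic utility escapes this difficulty. The investor consumes a fixed fraction of her wealth, and her portfolio depends only on the current drift and volatility [13, 19]. She is therefore called *myopic*.

With proportional transaction costs and Black–Scholes prices, Davis and Norman [7] and Shreve and Soner [21] showed that she keeps her stock fraction in an interval. Kallsen and Muhle-Karbe [16] rederived this policy from a *shadow price process* $\widetilde S=Se^{g(\beta)}$, where $\beta$ is a reflected diffusion and $g$ solves a free boundary problem. Relative to $\widetilde S$ the investor is myopic again, so all of her foresight is stored in this process. It is computed under the assumption that the Black–Scholes model holds forever. *How far into the future does the shadow price actually look?*

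Outside the Black–Scholes model, shadow prices exist under various conditions [1, 4, 18], but little is known about their form. For small costs, Kallsen and Muhle-Karbe [17] formally derived a no-trade region and a shadow price for general Itô processes. The rigorous results of Soner and Touzi [22], Possamaï, Soner and Touzi [20] and Kallsen and Li [15] concern the value function or policies that are optimal at leading order. They do not say where the exact optimizer trades. To our knowledge, this is known only in settings that reduce to an ordinary differential equation, as in [12, 14].

We prove three results for logarithmic utility from consumption and one risky asset.

First, in the setting of [16] the shadow price has a finite horizon (Theorem 5.3). If the model is valid until an explicit stopping time, then the dynamics and costs after that time, and any advance news about them, have no effect on the present decisions. The stopping time comes from the part of $g$ that lies *outside* the no-trade region.

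Second, for small costs and an initial portfolio inside the no-trade region, the horizon for the initial decision cannot be shortened on any event of positive probability (Theorem 5.4). Consumption also makes the horizon asymmetric. A change of regime triggered by a sufficiently large rise of the stock is ignored exactly. One triggered by a fall, however large, can alter today's consumption (Corollary 5.5).

Third, the formal results of [17] for logarithmic utility hold for the exact optimizer, almost surely and uniformly in time, with error bounds (Theorem 6.1). This requires the existence of an optimizer and local boundedness and nondegeneracy conditions, but no Markov property.

The main tool is a comparison of the shadow price with that of a fictitious investor who never trades. It has several ancestors. For Black–Scholes prices, Dai and Yi [6] and Dai et al. [5] showed that the derivative of the value function solves a double obstacle problem. Finite domains of dependence for obstacle problems go back to Brezis and Friedman [3], and comparison theorems are standard for reflected backward equations [9]. The term *forecast horizon* is borrowed from operations research [2].

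Section 2 contains the setup and Section 3 a heuristic derivation of the horizon. The comparison principle is proved in Section 4. It is applied to the Black–Scholes model in Section 5 and to general Itô processes in Section 6.

## 2. The Merton problem in a partially specified market

We work on a filtered probability space satisfying the usual conditions, with trivial $\mathscr F_0$ and a possibly multidimensional Brownian motion $W$. The filtration may be larger than that of $W$. Let $R>0$ be a stopping time, possibly infinite. Let $S$ be a positive continuous adapted process with
$$dS_t=S_t(\mu_t\,dt+\sigma_t\,dW_t)\quad\text{on }[0,R],$$
where $\mu$, $\sigma$ and $1/|\sigma|$ are bounded. For constants $\underline C\le0\le\overline C$ with $\lambda:=\overline C-\underline C>0$, set $\underline S:=e^{\underline C}S$ and $\overline S:=e^{\overline C}S$.

**Definition 2.1.** A *market* is a pair $0<S^b\le S^a$ of adapted càdlàg bid and ask prices. It *follows $S$ until $R$* if $(S^b,S^a)=(\underline S,\overline S)$ on $[0,R)$ and $\underline S_R\le S^b_R\le S^a_R\le\overline S_R$ on $\{R<\infty\}$. It is *frozen at the ask* if, in addition, $S^b=S^a=\overline S_R$ on $[R,\infty)$. *Frozen at the bid* is defined in the same way with $\underline S_R$.

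A market that follows $S$ until $R$ is thus arbitrary after $R$. We write $x[r]:=x^0+x^1r$ for the value of $x^0$ bonds and $x^1$ shares at the stock price $r$. Fix an endowment $\eta\in\mathbb R_+^2\setminus\{0\}$ and an impatience rate $\delta>0$.

**Definition 2.2.** A *portfolio/consumption pair* $(\varphi,c)$ consists of an adapted left-continuous process $\varphi=(\varphi^0,\varphi^1)$ of finite variation with $\varphi_0=\eta$, and a progressive, locally integrable process $c\ge0$. It is *self-financing* if
$$d\varphi^0+r\,d\varphi^1+c\,dt\le0\qquad\text{for }r=S^b\text{ and }r=S^a,\tag{2.1}$$
where $d\varphi([s,t)):=\varphi_t-\varphi_s$. It is *admissible* if also $\varphi[S^b]\wedge\varphi[S^a]\ge0$. An admissible pair is *optimal* if $E\int_0^\infty e^{-\delta t}\log c_t\,dt$ is finite and maximal among admissible pairs.

Here $\varphi_t$ is the position before any trade at time $t$. The inequality in (2.1) allows money to be discarded, which makes the constraint convex.

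Call a local martingale $Z=(Z^0,Z^1)$ with positive components *consistent* if $\underline S\le Z^1/Z^0\le\overline S$ on $[0,R]$. Consider an admissible pair in a market that follows $S$ until $R$. For $t\le R$, integration by parts gives
$$Z_t\cdot\varphi_t+\int_0^tZ^0_sc_s\,ds=Z_0\cdot\eta+\int_0^t\varphi_s\,dZ_s-B_t,\tag{2.2}$$
where $B_t:=-\int_{[0,t)}(Z\cdot d\varphi+Z^0c\,ds)$ is increasing by (2.1). The left-hand side is nonnegative, so the stochastic integral is a supermartingale. Examples of consistent processes are $N(1,\underline S)$ and $N(1,\overline S)$, stopped at $R$, where $N:=\mathscr E(-\int_0^{\cdot\wedge R}\mu\sigma|\sigma|^{-2}dW)$.

We now recall the solution of [16]. Suppose that $W$ is one-dimensional and that $S$ is a geometric Brownian motion on all of $\mathbb R_+$, with $\sigma>0$ and $\pi^*:=\mu/\sigma^2\in(0,1)$. Put $p(y):=1/(1+e^{-y})$ and $y_0:=p^{-1}(\pi^*)$. In factorized form, equation (3.15) of [16] reads
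$$g''=(1-g')\Big(2p(y)-g'-\Big(2\pi^*+\frac{2\delta}{\sigma^2}(1+e^y)g'\Big)(1-g')\Big).\tag{2.3}$$
By [16], Proposition 4.2 and its proof, there are $\underline\beta<y_0<\overline\beta$ and a strictly decreasing solution on $[\underline\beta,\overline\beta]$ with
$$g(\underline\beta)=\overline C,\qquad g(\overline\beta)=\underline C,\qquad g'(\underline\beta)=g'(\overline\beta)=0.$$
With $b:=\sigma/(1-g')$, let $\beta$ solve
$$d\beta_t=\big((p(\beta_t)-\tfrac12)b(\beta_t)^2+\delta(1+e^{\beta_t})\big)dt+b(\beta_t)\,dW_t\tag{2.4}$$
with reflection at $\underline\beta,\overline\beta$ and with $\beta_0$ as in [16], Lemma 4.5.

The shadow price is $\widetilde S^\circ=Se^{g(\beta)}$, and its volatility is $b(\beta)$. The *Davis–Norman policy* $(\varphi^\circ,c^\circ)$ is continuous after a possible initial trade. It holds the fraction $p(\beta)$ of $\varphi^\circ[\widetilde S^\circ]$ in stock and consumes $c^\circ=\delta\varphi^\circ[\widetilde S^\circ]$. By [16], Lemmas 4.4 and 4.5, and Itô's formula, the process $Z^\circ:=e^{-\delta t}(1,\widetilde S^\circ)/c^\circ$ is consistent, and $Z^\circ\cdot\varphi^\circ=e^{-\delta t}/\delta$.

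## 3. Heuristic derivation of the horizon

This section is motivation only and is not used in the proofs.

Suppose that $\beta$ has reached $\overline\beta$, so that the investor is about to sell. What forecast could dissuade her? Even the best news cannot make a share worth more to her than the ask price. So suppose she learns that shares will be worth the ask price as soon as her unadjusted position reaches some level $y_1>\overline\beta$. Waiting saves the spread if this happens, but leaves her overinvested in the meantime.

The derivation of (2.3) in [16] uses only that the investor does not trade and that her position is log-optimal for her shadow price. It therefore applies to the waiting investor too. Her shadow price corresponds to a solution of (2.3) that leaves $\overline C$ with slope zero, dips, and returns to $\overline C$ at $y_1$. Waiting makes sense only if this graph stays above $\underline C$.

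In the critical case the graph is tangent to $\underline C$, and then it is the function $g$ of [16] itself. Hence the critical level should be the point $\beta^+>\overline\beta$ at which the continuation of $g$ returns to $\overline C$. Likewise, bad news should matter only up to the point $\beta^-<\underline\beta$ at which the continuation reaches $\underline C$.

For small $\lambda$, the function $(g-\underline C)/\lambda$ is close, after rescaling its argument, to
$$F(x):=\tfrac14(x-1)^2(x+2).\tag{3.1}$$
We have $F(-1)=F(2)=1$ and $F(1)=F(-2)=0$. The no-trade region corresponds to $[-1,1]$, so the investor should have to survey a region twice as wide.

## 4. Comparison of shadow price processes

In this section the market follows $S$ until $R$. It need not admit a shadow price on the whole time axis, so we first construct one up to $R$. The role of a strictly positive liquidation value in such constructions is known from [4].

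**Proposition 4.1.** *Let $(\varphi,c)$ be optimal. There is a consistent $Z$ such that, with $\widetilde S:=Z^1/Z^0$:*

1. *$Z\cdot\varphi=e^{-\delta t}/\delta$ and $\int\varphi\,dZ=0$ on $[0,R]$.*
2. *On $[0,R)$ we have $c=e^{-\delta t}/Z^0=\delta\varphi[\widetilde S]$ a.e. and $d\varphi^0=-\widetilde S\,d\varphi^1-c\,dt$. Moreover, $\varphi^1$ increases only on $\{\widetilde S=\overline S\}$ and decreases only on $\{\widetilde S=\underline S\}$.*
3. *$S^b_R\le\widetilde S_R\le S^a_R$ on $\{R<\infty,\ V_R>0\}$, where $V:=\varphi[\underline S]\wedge\varphi[\overline S]$.*

*Proof.* *Step 1.* By (2.2), the right-continuous version of $N\varphi[\underline S]$, stopped at $R$, is a nonnegative supermartingale. It vanishes from the first time $\zeta$ at which it or its left limit is zero. Its continuous martingale part is then constant after $\zeta$, so (2.2) gives $c=0$ a.e. between $\zeta$ and $R$. Since $c>0$ a.e., we have $\zeta\ge R$. The same holds for $\overline S$. Thus $\inf_{s\le t}V_s>0$ for $t<R$. For large $n$, set
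$$\tau_n:=n\wedge R\wedge\inf\{t:V_t<1/n\text{ or }|\varphi_t|+S_t+1/S_t>n\}.$$
By left-continuity, $V\ge1/n$ and $|\varphi|+S+1/S\le n$ on $[0,\tau_n]$. Also $\tau_n\uparrow R$, and $\tau_n=R$ eventually on $\{R<\infty,\ V_R>0\}$.

*Step 2.* Fix $\tau=\tau_n$. Let $\Xi$ be the set of $\mathscr F_\tau$-measurable, $\mathbb R^2_+$-valued $\xi$ with
$$S^b_\tau\xi^0\le\xi^1\le S^a_\tau\xi^0,\qquad \xi\cdot\varphi_\tau=e^{-\delta\tau}/\delta.$$
Their components are uniformly bounded and bounded away from zero, and $\Xi$ is convex and weakly compact in $L^2$. Let $\mathscr K$ be the convex set of pairs $(\chi,\kappa)$ that are self-financing on $[0,\tau)$ and for which $\chi$ and $\kappa/c$ are bounded on $[0,\tau]$. They need not be solvent.

Given such a pair, put $H:=\min\{\chi_\tau[r]/\varphi_\tau[r]:r=S^b_\tau,S^a_\tau\}$. For small $\varepsilon>0$, it is admissible to follow $(1-\varepsilon)(\varphi,c)+\varepsilon(\chi,\kappa)$ until $\tau$ and $(1+\varepsilon(H-1))(\varphi,c)$ afterwards. Differentiating the expected utility at $\varepsilon=0$ yields
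$$\min_{\xi\in\Xi}E\Big(\int_0^\tau e^{-\delta t}\frac{\kappa_t}{c_t}\,dt+\xi\cdot\chi_\tau\Big)\le\frac1\delta .$$
The expectation is affine in $(\chi,\kappa)$, and affine and weakly continuous in $\xi$. By the minimax theorem [10], a single $\xi\in\Xi$ satisfies this inequality for all pairs in $\mathscr K$.

Let $Z_t:=E(\xi|\mathscr F_t)$. We insert three kinds of pairs:

- no trade and no consumption;
- arbitrary multiples of $\kappa=(c\wedge1)1_G$, for progressive $G$, paid from the bank account;
- arbitrarily large purchases or sales at a fixed time $t$, on an $\mathscr F_t$-measurable subset of $\{t<\tau\}$.

This gives
$$Z_0\cdot\eta\le1/\delta,\qquad Z^0c\ge e^{-\delta t}\ \text{a.e.},\qquad S^bZ^0\le Z^1\le S^aZ^0\quad\text{on }[0,\tau].\tag{4.1}$$
At $t=\tau$, the left-hand side of (2.2) is therefore at least $1/\delta\ge Z_0\cdot\eta$. Hence $\int_0^\tau\varphi\,dZ\ge B_\tau\ge0$. Since $\int\varphi\,dZ$ is a martingale, both it and $B$ vanish on $[0,\tau]$, and the first two inequalities in (4.1) are equalities. Together with (2.1), this proves statements 1 and 2 up to $\tau$.

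*Step 3.* The set $\Xi_n$ of those $\xi\in\Xi$ that satisfy (4.1) is nonempty and weakly compact. By Step 2, $E(\cdot|\mathscr F_{\tau_n})$ maps $\Xi_{n+1}$ into $\Xi_n$, and this map is weakly continuous. An inverse limit of nonempty compact Hausdorff spaces is nonempty, so the martingales can be chosen to extend one another.

Where $\tau_n<R<\infty$ for all $n$, let $Z_R:=\lim_{t\uparrow R}Z_t$, which exists because $Z\ge0$. Stop $Z$ at $R$. If it is also stopped when $|Z|$ first exceeds $m$, its supremum is integrable by Fatou's lemma. Dominated convergence then shows that $Z$ is a local martingale. Statement 1 and the bounds on $Z^1/Z^0$ pass to the limit, and they force $Z_R$ to have positive components. Statement 3 follows from Step 1 and the definition of $\Xi$. ∎

We call $\widetilde S$ a shadow price of $(\varphi,c)$, and we use the right-continuous version of $c$ on $[0,R)$. In particular, $c_0=\delta\eta[\widetilde S_0]$.

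Next we introduce an investor who holds a portfolio $\psi$, never trades, values the stock at $u$ and consumes the fraction $\hat\delta$ of her wealth.

**Definition 4.2.** Let $\tau\le\nu\le R$ be finite stopping times. On $[\tau,\nu]$, let $u$ be a continuous semimartingale with finite variation part $A$, let $\hat\delta\ge0$ be bounded and progressive, and let $\psi$ be adapted with
$$d\psi^1=0,\qquad d\psi^0=-\hat\delta\,\psi[u]\,dt,\qquad \psi[u],\ \psi[\underline S],\ \psi[\overline S]>0.$$
Suppose that, up to a positive $\mathscr F_\tau$-measurable factor, the process
$$e^{-\int_\tau^\cdot\hat\delta\,ds}\max_{\underline S\le r\le\overline S}\frac{|r-u|}{\psi[r]\,\psi[u]}\tag{4.2}$$
is of class (D) on $[\tau,\nu]$. We call $(\psi,u)$ an *upper barrier* if
$$u\ge\underline S,\qquad dA\le\frac{\psi^1}{\psi[u]}\,d\langle u\rangle,\qquad\psi^1(\delta-\hat\delta)\ge0.\tag{4.3}$$
We call it a *lower barrier* if $u\le\overline S$ and the other two inequalities are reversed.

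The middle inequality in (4.3) says that $\psi$ contains at least as much stock as is log-optimal for the price $u$. Given an optimal pair, put
$$D:=\psi^0\varphi^1-\psi^1\varphi^0.$$
Then $D\ge0$ exactly when $\varphi$ has at least as large a stock fraction as $\psi$.

**Proposition 4.3.** *Let $(\varphi,c)$ be optimal, with shadow price $\widetilde S$, and let $(\psi,u)$ be an upper barrier on $[\tau,\nu]$. If $\widetilde S_\nu\le u_\nu$ on $\{D_\nu\ge0\}$, then $\widetilde S_\tau\le u_\tau$ on $\{D_\tau\ge0\}$. For a lower barrier, the same holds with all four inequalities reversed.*

*Proof.* We treat the upper case; the lower one differs only in signs. Work on the event $G:=\{D_\tau\ge0,\ \widetilde S_\tau>u_\tau\}$ and set $\zeta:=\nu\wedge\inf\{t\ge\tau:\widetilde S_t\le u_t\}$.

*Step 1.* On $[\tau,\zeta)$ we have $\widetilde S>u\ge\underline S$, so $d\varphi^1\ge0$. Proposition 4.1 and the identity $\varphi^1\psi[\widetilde S]=D+\psi^1\varphi[\widetilde S]$ give
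$$dD=\psi[\widetilde S]\,d\varphi^1+\varphi[\widetilde S]\Big(\psi^1(\delta-\hat\delta)+\hat\delta(\psi^1)^2\frac{\widetilde S-u}{\psi[\widetilde S]}\Big)dt-\hat\delta\,\frac{\psi[u]}{\psi[\widetilde S]}\,D\,dt.$$
This is a linear equation with nonnegative source terms. Hence $D\ge0$ on $[\tau,\zeta]$. It follows that $\widetilde S_\zeta\le u_\zeta$, either by right-continuity or by the hypothesis at $\nu$.

*Step 2.* Consider
$$\Phi(\psi^0,z,u):=\int_u^{z^1/z^0}\frac{dr}{\psi[r]^2},\qquad \Phi_t:=\Phi(\psi^0_t,Z_t,u_t)=\frac{\widetilde S_t-u_t}{\psi_t[\widetilde S_t]\,\psi_t[u_t]}.$$
We apply Itô's formula on $(\tau,\zeta]$. There are no mixed derivatives in $z$ and $u$, so three contributions remain.

The first-order term in $Z$ is a local martingale. Since $\int\varphi\,dZ=0$, the jumps of $Z$ and the covariation of its continuous part are confined to the direction $e:=(\varphi^1,-\varphi^0)$. In this direction,
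$$\partial_e\Phi=-\frac{\varphi\cdot z}{(\psi\cdot z)^2},\qquad\partial_e^2\Phi=\frac{2(\varphi\cdot z)D}{(\psi\cdot z)^3}.$$
On the segment from $Z_{t-}$ to $Z_t$, both $\varphi_t\cdot z$ and $\psi_t\cdot z$ are positive. By Step 1, the second-order and jump terms are therefore nonnegative.

The process $u$ contributes a local martingale and the term $\psi[u]^{-2}\big(\psi^1d\langle u\rangle/\psi[u]-dA\big)$, which is nonnegative by (4.3).

The process $\psi^0$ contributes $\hat\delta(1+\psi[u]/\psi[\widetilde S])\Phi\,dt$. This is at least $\hat\delta\Phi\,dt$, since $\Phi>0$ before $\zeta$.

Thus $e^{-\int_\tau^\cdot\hat\delta\,ds}\Phi$ is a local submartingale on $[\tau,\zeta]$, dominated by (4.2). On $G$ it is positive at $\tau$ and nonpositive at $\zeta$. Hence $P(G)=0$. ∎

Frozen markets will serve as counterexamples. We need the following facts about them.

**Lemma 4.4.** *A frozen market admits an optimal pair. If the market is frozen at the ask, then $\widetilde S_R=\overline S_R$ on $\{R<\infty,\ \varphi^0_R\ge0\}$. If it is frozen at the bid, then $\widetilde S_R=\underline S_R$ on $\{R<\infty,\ \varphi^1_R\ge0\}$.*

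*Proof.* Trading on $[R,\infty)$ is useless, so we take a maximizing sequence that does not trade there. Apply (2.2) to $N(1,\underline S)$ and $N(1,\overline S)$. For the one matching the frozen price, (2.2) holds on all of $\mathbb R_+$. We obtain uniform bounds on
$$E\int_0^\infty Nc\,dt\qquad\text{and}\qquad E\int_{[0,R)}N(\overline S-\underline S)\,|d\varphi^1|.$$
Nonnegative random variables whose convex hull is bounded in probability have forward convex combinations converging a.s. to a finite limit ([8], Lemma A1.1). By a diagonal argument, we may assume that consumption converges a.e., and that cumulative purchases and sales converge at rational times, hence weakly as measures on compact intervals.

Charge the limiting trades at the prices $\underline S,\overline S$. By Fatou's lemma, the limiting pair is solvent at its continuity times, and by left-continuity it is admissible. The first bound makes $\log^+(e^{\delta t}Nc)$ uniformly integrable for $e^{-\delta t}dt\otimes P$, and $\log N$ is integrable for this measure. Hence the maximal utility is finite and the limit attains it.

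The wealth at the frozen price is positive, since otherwise $c=0$ after $R$. In each of the two cases in the statement, either $V_R$ equals this wealth or $\varphi_R\in\mathbb R^2_+\setminus\{0\}$. So $V_R>0$, and Proposition 4.1(3) applies. ∎

If both components of $\psi$ are positive, solvency shows that $D\le0$ implies $\varphi^0\ge0$, and that $D\ge0$ implies $\varphi^1\ge0$. For such $\psi$, the terminal hypothesis of Proposition 4.3 is therefore automatic on $\{\nu=R\}$ in two cases: for lower barriers if the market is frozen at the ask, and for upper barriers if it is frozen at the bid.

## 5. Construction of the forecast horizon

**Standing assumption.** In this section, $S$ is a geometric Brownian motion with $0<\mu<\sigma^2$.

For large costs, the continuation of $g$ might not return to $\overline C$. To cover this possibility, we let the fictitious investor be more patient to the right of $\overline\beta$. Let $\hat\delta:\mathbb R\to[0,\delta]$ be a Lipschitz function equal to $\delta$ on $(-\infty,\overline\beta]$, and replace $\delta$ by this function in (2.3) and (2.4).

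**Lemma 5.1.** *The function $g$ extends to a solution of (2.3) on $\mathbb R$, with $0<g'<1$ outside $[\underline\beta,\overline\beta]$. There is a unique $\beta^-<\underline\beta$ with $g(\beta^-)=\underline C$. There is a unique $\beta^+>\overline\beta$ with $g(\beta^+)=\overline C$ in each of the following cases:*

1. *$\hat\delta$ vanishes near $+\infty$.*
2. *$\hat\delta\equiv\delta$ and $\lambda$ is sufficiently small.*

*In the second case, $\Delta:=y_0-\underline\beta$ satisfies, as $\lambda\to0$,*
$$\Delta^3\sim\frac{3\lambda}{4\pi^*(1-\pi^*)},\qquad\overline\beta-y_0\sim\Delta,\qquad\beta^\pm-y_0\sim\pm2\Delta.$$

*Proof.* The right-hand side of (2.3) vanishes for $g'=1$. For $g'=0$ it equals $2(p(y)-\pi^*)$, which has the sign of $y-y_0$. This traps $g'$ in $(0,1)$ on both sides of $[\underline\beta,\overline\beta]$ and gives global existence.

For $y<\underline\beta$, the second factor in (2.3) is at most $2p(y)-\min\{1,2\pi^*\}$. So $g$ is concave near $-\infty$, and $g(-\infty)=-\infty$. Where $\hat\delta=0$, this factor is at least $2p(y)-\max\{1,2\pi^*\}$. In case 1, $g$ is therefore convex near $+\infty$, and $g(\infty)=\infty$.

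Consider case 2. The proof of [16], Proposition 4.2, shows that the drop $g(\underline\beta)-g(\overline\beta)$ is a positive continuous function of $\Delta>0$ that tends to infinity with $\Delta$. Hence $\Delta\to0$ as $\lambda\to0$. The function $\gamma(x):=\Delta^{-3}(g(y_0+\Delta x)-\overline C)$ satisfies $\gamma(-1)=\gamma'(-1)=0$ and
$$\gamma''=2\pi^*(1-\pi^*)x+O(\Delta)$$
for bounded $(x,\gamma')$. It therefore converges locally in $C^2$ to $\frac43\pi^*(1-\pi^*)(F-1)$, with $F$ from (3.1). All remaining claims follow. ∎

We speak of the *regular case* if $\beta^+$ exists for $\hat\delta\equiv\delta$, and we then make this choice. Otherwise, we fix any $\hat\delta$ as in case 1.

For a finite stopping time $\tau$, let $\hat\beta$ solve (2.4) *without reflection*, starting from $\hat\beta_\tau=\beta_\tau$, until its exit time $\hat\rho$ from $(\beta^-,\beta^+)$. The coefficients are Lipschitz there and $b$ is bounded away from zero, so $\hat\rho<\infty$ a.s. Define
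$$\rho^+_\tau:=\inf\{t\ge\tau:\hat\beta_t\notin(\underline\beta,\beta^+)\},\qquad \rho^-_\tau:=\inf\{t\ge\tau:\hat\beta_t\notin(\beta^-,\overline\beta)\}.$$
The *forecast horizon* is $\rho_\tau:=\rho_\tau^+\vee\rho_\tau^-\le\hat\rho$. Finally, set
$$u:=Se^{g(\hat\beta)},\qquad\ell:=ue^{-\hat\beta}.$$
Then $\underline S\le u\le\overline S$, and $\rho_\tau$ is the first time by which $u$ has touched both the ask and the bid.

**Lemma 5.2.** *Let $\tau\le\nu\le\nu'\le\hat\rho\wedge R$ be stopping times and let $a>0$ be $\mathscr F_\nu$-measurable. On $[\nu,\nu']$, the pair $((a\ell,1),au)$ with rate $\hat\delta(\hat\beta)$ is an upper barrier if $a\ge1$. It is a lower barrier if $a\le1$ and $\hat\delta(\hat\beta)=\delta$ there.*

*Proof.* Itô's formula and (2.3) give
$$du=u(pb^2\,dt+b\,dW),\qquad d\ell=-\hat\delta(\ell+u)\,dt,\qquad p=\frac{u}{\ell+u},$$
with $p,b,\hat\delta$ evaluated at $\hat\beta$. Hence the middle condition in (4.3) holds with equality, also after scaling by $a$.

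Up to an $\mathscr F_\nu$-measurable factor, (4.2) is dominated by $e^{-\int\hat\delta\,ds}/(\ell+u)$, which is a multiple of $\mathscr E(-\int pb\,dW)$. This exponential is uniformly integrable up to $\hat\rho$. Indeed, under the associated changes of measure $\hat\beta$ still has bounded drift, so the probability that it has not exited after a time $t$ tends to zero. ∎

We can now answer the question of the Introduction.

**Theorem 5.3.** *Let $\tau$ be a finite stopping time, and consider any market that follows $S$ until some $R\ge\rho_\tau$. Then every optimal pair coincides with the Davis–Norman policy on $[0,\tau]$.*

*Proof.* We may assume $\tau>0$. Then $\psi_\tau:=(\ell_\tau,1)$ is a positive multiple of $\varphi^\circ_\tau$, and $u_\tau=\widetilde S^\circ_\tau$. By Lemma 5.2, $((\ell,1),u)$ is an upper barrier on $[\tau,\rho^+_\tau]$ that ends at the ask. It is also a lower barrier on $[\tau,\rho_\tau^-]$ that ends at the bid. Proposition 4.3 yields $D_\tau(\widetilde S^\circ_\tau-\widetilde S_\tau)\ge0$. Since
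$$\varphi[u]\,\psi[\widetilde S]-\varphi[\widetilde S]\,\psi[u]=D(u-\widetilde S),$$
the nonnegative ratios
$$q:=\frac{\varphi_\tau[\widetilde S^\circ_\tau]}{\varphi^\circ_\tau[\widetilde S^\circ_\tau]},\qquad q':=\frac{\varphi^\circ_\tau[\widetilde S_\tau]}{\varphi_\tau[\widetilde S_\tau]}$$
satisfy $qq'\ge1$. In particular, $q+q'\ge2$.

Now apply (2.2) to $(\varphi,c)$ with $Z^\circ$, and to $(\varphi^\circ,c^\circ)$ with $Z$. Adding the two expectations, we get
$$E\Big(\frac{e^{-\delta\tau}}{\delta}(q+q')+\int_0^\tau e^{-\delta t}\Big(\frac{c_t}{c^\circ_t}+\frac{c_t^\circ}{c_t}\Big)dt\Big)\le\frac2\delta.$$
The random variable on the left is at least $2/\delta$. Hence $q=q'=1$ and $c=c^\circ$ a.e. on $[0,\tau]$.

The first application of (2.2) now reads $\int_0^\tau\varphi\,dZ^\circ=B_\tau\ge0$. By the supermartingale property, both processes vanish on $[0,\tau]$. Therefore $(\varphi-\varphi^\circ)\cdot Z^\circ=0$ and $\int(\varphi-\varphi^\circ)\,dZ^\circ=0$ there. The first identity means that $\varphi-\varphi^\circ=\alpha(-\widetilde S^\circ,1)$ for a scalar process $\alpha$. The second then gives $\int_0^\tau\alpha^2\,d\langle\widetilde S^\circ\rangle=0$. Since $b>0$, left-continuity yields $\varphi=\varphi^\circ$ on $[0,\tau]$. ∎

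For the rest of this section, suppose that $\underline\beta<\beta_0<\overline\beta$, and start $\hat\beta$ at time $0$. Let $T$ be the first time that $\beta$ hits $\{\underline\beta,\overline\beta\}$, which is the time of the first trade. Then $\rho:=\rho_0=\rho_T$. So if the model holds until $\rho$, the optimal policy is determined until $T$. In the regular case, nothing less determines even the initial consumption rate.

**Theorem 5.4.** *Let $\underline\beta<\beta_0<\overline\beta$, and let $R>0$ be a stopping time of the filtration generated by $W$. Suppose that either*

(a) *$P(R<T)>0$, or*

(b) *the regular case holds, $R\le\rho$, and $P(R<\rho)>0$.*

*Then some market that follows $S$ until $R$ has an optimal pair with $c_0\ne c_0^\circ$.*

*Proof.* Assume first that (a) holds, or that (b) holds with $P(R<\rho_0^+)>0$. Freeze the market at the ask and take an optimal pair from Lemma 4.4. Since $\eta$ is a positive multiple of $(\ell_0,1)$, it suffices to show that $\widetilde S_0>u_0$.

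*Step 1.* For a compact interval $J$ and $n\in\mathbb N$, let $\nu$ be the minimum of $R$, $n$ and the exit time of $\hat\beta$ from $J$. We can choose $J$ and $n$ so that $G:=\{\nu=R\}$ has positive probability, with $J\subset(\underline\beta,\overline\beta)$ in case (a) and $J\subset(\underline\beta,\beta^+)$ in case (b). On $[0,\nu]$, the processes $\ell$, $u$ and $\overline S-u$ are bounded and bounded away from zero. Put
$$\nu':=R\wedge\inf\{t\ge\nu:\hat\beta_t\in\{\beta^-,\overline\beta\}\}.$$
In both cases $\nu'\le\hat\rho$, and $\hat\delta(\hat\beta)=\delta$ up to $\nu'$. Moreover, either $u_{\nu'}=\underline S_{\nu'}$ or $\nu'=R$. Lemmas 4.4 and 5.2 and Proposition 4.3 give, for every $\mathscr F_\nu$-measurable $a\in(0,1]$,
$$\widetilde S_\nu\ge au_\nu\quad\text{on }\{a\ell_\nu\varphi^1_\nu\le\varphi_\nu^0\}.\tag{5.1}$$

*Step 2.* We perturb the barrier on $[0,\nu]$. Let $Q$ be the probability measure whose density process is proportional to $e^{-\delta t}/(\ell_t+u_t)$, stopped at $\nu$. Define
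$$M_t:=1-\frac{2Q(G|\mathscr F_t)}{Q(G)},\qquad L_t:=\frac{M_0}{\ell_0}+\int_0^t\frac{dM}{\ell}=\frac{M_t}{\ell_t}-\int_0^tM\,d\Big(\frac1\ell\Big).$$
These are bounded $Q$-martingales. They are continuous because $G$ and the density are functionals of $W$. For small $\varepsilon>0$, define $\check\ell$ and $\check u$ by
$$\check\ell_0=\ell_0,\qquad d\check\ell=\frac{d\ell}{1+\varepsilon L},\qquad\check\ell+\check u=\frac{\ell+u}{1+\varepsilon L}.$$
Then $d\check\ell=-\delta(\check\ell+\check u)\,dt$, and $e^{-\delta t}/(\check\ell+\check u)$ is a $P$-martingale. By Itô's formula, the middle condition in (4.3) holds with equality. For small $\varepsilon$ we also have $\check\ell>0$ and $\check u\le\overline S$. So $((\check\ell,1),\check u)$ is a lower barrier on $[0,\nu]$. Since $L_0<0$, it starts at $\check u_0>u_0$.

*Step 3.* It remains to check the terminal hypothesis of Proposition 4.3. On $G$ it follows from Lemma 4.4. Off $G$ we have $M_\nu=1$. As $M\le1$ and $1/\ell$ increases, this gives $L_\nu\ge1/\ell_0$, so $a:=1/(1+\varepsilon L_\nu)<1$. Moreover, with a uniform error term,
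$$\check\ell_\nu-a\ell_\nu=\varepsilon\Big(L_\nu\ell_\nu-\int_0^\nu L\,d\ell\Big)+O(\varepsilon^2)=\varepsilon M_\nu+O(\varepsilon^2)>0.$$
Hence $\check u_\nu<au_\nu$. By solvency, $\check\ell_\nu\varphi^1_\nu\le\varphi^0_\nu$ implies $a\ell_\nu\varphi^1_\nu\le\varphi^0_\nu$, and then $\widetilde S_\nu\ge\check u_\nu$ by (5.1). Proposition 4.3 now yields $\widetilde S_0\ge\check u_0>u_0$.

The remaining case is (b) with $P(R<\rho_0^-)>0$. Freeze the market at the bid, choose $J\subset(\beta^-,\overline\beta)$, and define $\nu'$ with $\{\underline\beta,\beta^+\}$. Now $u-\underline S$ is bounded away from zero on $[0,\nu]$. The same steps with upper barriers, $a\ge1$ and $\varepsilon<0$ give $\widetilde S_0\le\check u_0<u_0$. ∎

**Corollary 5.5.** *Let $\underline\beta<\beta_0<\overline\beta$, and let $R$ be the first time that $S$ reaches a level $s>0$.*

1. *If $\log(s/S_0)\ge\beta^+-\beta_0+g(\beta_0)-\overline C$, then in every market that follows $S$ until $R$, every optimal pair coincides with the Davis–Norman policy on $[0,T]$.*
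2. *If $s<S_0$, then some market that follows $S$ until $R$ has an optimal pair with $c_0\ne c_0^\circ$. The same holds for every deterministic $R\in(0,\infty)$.*

*Proof.* We have $\log S=\hat\beta-g(\hat\beta)+\log\ell$. Here $y-g(y)$ is strictly increasing in $y$, and $\ell$ is decreasing in time. In case 1 this gives $R\ge\rho$, and Theorem 5.3 applies.

On $\{T>t\}$ we have $\ell_t\le\ell_0e^{-\delta t}$, hence $S_t\le\text{const}\cdot e^{-\delta t}$. Since $\hat\beta$ is a nondegenerate diffusion, $P(T>t)>0$ for all $t$. So Theorem 5.4(a) applies in case 2. ∎

**Remark 5.6.** As $\lambda\to0$, Itô's formula shows that the mean exit time of $\hat\beta$ from $(y_1,y_2)\subset(\beta^-,\beta^+)$, starting at $y$, is asymptotic to $(y-y_1)(y_2-y)/\sigma^2$. For $\beta_0=y_0$, Lemma 5.1 then gives $E(T)\sim\Delta^2/\sigma^2$ and $E(\rho)\sim3\Delta^2/\sigma^2$. On average, an investor at the Merton proportion has to look three times as far ahead as her first trade.

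## 6. The exact optimizer for small transaction costs

Barriers need not solve the optimization problem exactly, and they are needed only for a short time. This allows us to return to the general Itô process of Section 2. Call a process *tame* if, on $[0,R]$, it is a bounded Itô process with bounded drift and diffusion coefficients.

**Standing assumption.** In this section:

1. The Merton fraction $\pi^*:=\mu/|\sigma|^2$ is tame, with diffusion coefficient $\gamma$.
2. The process
$$w:=\Big(\frac{3|v|^2}{4|\sigma|^2}\Big)^{1/3},\qquad\text{where } v:=\pi^*(1-\pi^*)\sigma-\gamma,$$
is tame and bounded away from zero.
3. There are a stopping time $R_0\le R$ and a tame process $Y\ge0$ with $Y=0$ on $[0,R_0]$ and $Y_R\ge1$ on $\{R<\infty\}$.

If $R=\infty$, one can take $Y=0$ and $R_0=\infty$. The third condition serves to localize models with unbounded coefficients. For example, let $\mu$ and $\sigma$ be smooth functions of a diffusion $X$ with smooth coefficients. Let $O$ be a bounded open set on whose closure $\sigma$ and $v$ do not vanish. Then the assumption holds with $R$ the exit time of $X$ from $O$, with $R_0$ its exit time from a compact subset containing $X_0$, and with $Y$ a smooth function of $X$. Leverage and short positions are allowed.

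Write $\pi:=\varphi^1S/\varphi[S]$ for the stock fraction. Let $\bar F$ equal $F$ on $[-1,1]$, with $\bar F=1$ to the left and $\bar F=0$ to the right.

**Theorem 6.1.** *There are $K,\lambda_0>0$, depending only on $\delta$ and the bounds in Section 2 and in the standing assumption, with the following property. Let $\lambda\le\lambda_0$, and let $(\varphi,c)$ be optimal, with shadow price $\widetilde S$, in a market that follows $S$ until $R$. Put*
$$z_t:=\frac{\pi_{t+}-\pi_t^*}{\lambda^{1/3}w_t}.$$
*Then almost surely, on all of $[0,R_0)$:*

1. *$|z|\le1+K\lambda^{1/3}$.*
2. *Stock is bought only where $z\le-1+K\lambda^{1/3}$ and sold only where $z\ge1-K\lambda^{1/3}$.*
3. *$|\log(\widetilde S/\underline S)-\lambda\bar F(z)|\le K\lambda^{4/3}$.*

*Proof.* Let $\varepsilon:=\lambda^{1/3}$. We always assume $K\varepsilon\le1$. The constants in the $O$-terms are then deterministic and independent of $K$.

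*Step 1.* Fix a finite stopping time $\tau\le R_0$ and put $y:=(\pi_\tau-\pi^*_\tau)/(\varepsilon w_\tau)$. We show that
$$\bar F(y+K\varepsilon)\le\lambda^{-1}\log(\widetilde S_\tau/\underline S_\tau)\le\bar F(y-K\varepsilon).\tag{6.1}$$
For a portfolio $\psi$ with $\psi[S]>0$, set
$$\hat\pi:=\frac{\psi^1S}{\psi[S]},\qquad x:=\frac{\hat\pi-\pi^*}{\varepsilon w}-K\varepsilon,\qquad u_t:=\underline S_t\exp\big(\lambda(F(x_t)+Y_t+t-\tau)\big).$$
Choose $\psi_\tau$ so that $x_\tau$ is the point of $[-1,1]$ nearest to $y-K\varepsilon$. Keep $\psi^1$ fixed and solve the locally Lipschitz equation $d\psi^0=-\delta\psi[u]\,dt$ pathwise, up to
$$\nu:=R\wedge(\tau+1)\wedge\inf\{t\ge\tau:x_t\notin(-1,2)\}.$$
Before $\nu$, the fraction $\hat\pi$ is bounded. Hence $\psi[r]=\psi[S](1+O(\lambda))$ for $r\in[\underline S,\overline S]\cup\{u\}$, and $\log\psi[S]$ has bounded Itô coefficients. In particular, the solution exists up to $\nu$. The process (4.2) is at most a multiple of $S/\psi[S]^2$. After normalization at $\tau$, this has an integrable supremum, because $\nu\le\tau+1$. Also $u\ge\underline S$ on $[\tau,\nu]$, and $u_\nu\ge\overline S_\nu$.

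It remains to verify the middle condition in (4.3). Since $d\hat\pi=\hat\pi(1-\hat\pi)\sigma\,dW+O(1)\,dt$ and $\hat\pi-\pi^*=O(\varepsilon)$,
$$dx=\frac{v+O(\varepsilon)}{\varepsilon w}\,dW+O(\varepsilon^{-1})\,dt.$$
Using $F''(x)=\frac32x$ and $\frac34|v|^2=|\sigma|^2w^3$, we obtain
$$\frac{du}{u}=\big(|\sigma|^2(\pi^*+\varepsilon wx)+O(\varepsilon^2)\big)dt+\big(\sigma+O(\varepsilon^2)\big)dW.$$
On the other hand,
$$\frac{\psi^1u}{\psi[u]}=\hat\pi+O(\lambda)=\pi^*+\varepsilon wx+K\varepsilon^2w+O(\varepsilon^3).$$
Therefore
$$\frac1u\Big(dA-\frac{\psi^1}{\psi[u]}\,d\langle u\rangle\Big)=\big(-K\varepsilon^2w|\sigma|^2+O(\varepsilon^2)\big)dt.$$
This is nonpositive if we first choose $K$ large and then $\lambda_0$ small. So $(\psi,u)$ is an upper barrier.

Where $y-K\varepsilon\ge-1$, we have $\pi_\tau\ge\hat\pi_\tau$, that is, $D_\tau\ge0$. There Proposition 4.3 gives the right-hand inequality in (6.1). Elsewhere that inequality is trivial.

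For the left-hand inequality, replace $K$ by $-K$, the interval $(-1,2)$ by $(-2,1)$, and $Y_t+t-\tau$ by its negative. The same computation produces a lower barrier with $u_\nu\le\underline S_\nu$.

*Step 2.* Apply (6.1) at rational times and take limits from the right. This gives
$$\bar F(z+K\varepsilon)\le\lambda^{-1}\log(\widetilde S/\underline S)\le\bar F(z-K\varepsilon)\quad\text{on }[0,R_0).\tag{6.2}$$
Statement 3 follows because $|\bar F'|\le1$. Statement 2 follows from Proposition 4.1(2).

*Step 3.* Suppose that, with positive probability, $z>1+K\varepsilon$ somewhere on $[0,R_0)$. By right-continuity, this happens with positive probability at a fixed rational time $t$. On that event, set
$$\zeta:=R_0\wedge(t+1)\wedge\inf\{s\ge t:z_s\le1+K\varepsilon\}>t.$$
Then $\widetilde S=\underline S$ on $[t,\zeta)$ by (6.2). The same holds at $\zeta$, by (6.1) and the left-continuity of $\pi$.

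Let $\widetilde V:=\varphi[\underline S]$ and $\widetilde\pi:=\varphi^1\underline S/\widetilde V$. On $[t,\zeta]$, Proposition 4.1 yields
$$d\widetilde V=\widetilde V\Big(\widetilde\pi\,\frac{dS}{S}-\delta\,ds\Big),\qquad Z_s=\frac{e^{-\delta s}}{\delta\widetilde V_s}(1,\underline S_s).$$
The drifts of $dZ^0/Z^0$ and $dZ^1/Z^1$ are $-\widetilde\pi(\mu-\widetilde\pi|\sigma|^2)$ and $(1-\widetilde\pi)(\mu-\widetilde\pi|\sigma|^2)$. Both vanish, so $\widetilde\pi=\pi^*$ a.e. on $[t,\zeta]$. Then $\pi=\pi^*+O(\lambda)$ a.e. there, which contradicts $z>1$ for small $\lambda$. The case $z<-1-K\varepsilon$ is the same with $\overline S$ in place of $\underline S$. ∎

**Remark 6.2.** The half-width $\lambda^{1/3}w$ and the cubic shape of the shadow price are those found formally in [17]. Theorem 6.1 places every trade of the exact optimizer before $R_0$, apart from an initial one, within $O(\lambda^{2/3})$ of the boundaries $\pi^*\pm\lambda^{1/3}w$. A correction of order $\lambda^{2/3}$ is present already in the Black–Scholes model [12].

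Our arguments are tied to logarithmic utility and to a single stock. Logarithmic utility makes $Z\cdot\varphi$ deterministic. With one stock, this confines $Z$ to the direction $e$ in the proof of Proposition 4.3, so that the convexity of $\Phi$ is decided by the sign of $D$ alone. For other utility functions, or for several stocks, we make no claim. In the problem without consumption, the function corresponding to $g$ is known in closed form [11].
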